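# Affinity Measures After Node Deletions: Polylogarithmic Labels for a Constant Number of Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Effective resistances, commute times and hitting times can be read from short sketches of the resistive embedding, which makes them usable as features in graph neural networks. Such a sketch describes one graph, and deleting a single node can change all of these measures. We show that one set of short node labels can serve every subgraph obtained by deleting a few nodes. For every undirected $n$-node graph $G$ with polynomially bounded weights, we give each node a label of $(\epsilon^{-1}\log n)^{O(f)}$ bits. The labels of $s$, $t$ and any set $F$ of at most $f$ other nodes determine the effective resistance between $s$ and $t$ in $G-F$ up to a factor $1\pm\epsilon$, and reveal whether it is infinite. If $s$ and $t$ remain connected, the labels also give their commute time up to a factor $1\pm\epsilon$, and their hitting time up to $\epsilon$ times the largest hitting time in their component. For constant $f$ and $\epsilon$, label length and decoding time are polylogarithmic, with no assumption on degrees or expansion. The main step is a reduction from node deletions to edge deletions.

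## 1 Introduction

Graph neural networks (GNNs) that pass messages along edges see only a bounded neighborhood of each node. Velingker et al. [1] supply global information through *affinity measures*, namely effective resistances, commute times and hitting times. These features scale because they can be stored node by node. A vector of $O(\epsilon^{-2}\log n)$ numbers per node gives every effective resistance up to a factor $1\pm\epsilon$ [2]. It also gives every hitting time up to an error $O(\epsilon H_{\max})$, where $H_{\max}$ is the largest hitting time [1].

Many expressive models are run on subgraphs obtained by deleting a few nodes [3, 4, 5]. The same subgraphs arise when one asks how a network behaves after failures. Approximate affinities of the intact graph say little about them. For example, take any unweighted graph and join a new hub to every node with weight $n^3$. All resistances between the old nodes become $(2+o(1))n^{-3}$, whatever the old graph was, yet deleting the hub restores that graph. A node deletion can change the Laplacian by a matrix of rank $n-1$, and storing a new sketch for every set of $f$ nodes costs about $n^f$ vectors per node.

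**Contributions**: We prove that $(\epsilon^{-1}\log n)^{O(f)}$ bits per node suffice in every undirected graph with polynomially bounded weights. A decoder that sees only the labels of two query nodes and of at most $f$ deleted nodes recovers the effective resistance after the deletion, up to a factor $1\pm\epsilon$ (Theorem 3.1). It also recovers commute and hitting times, with the same kind of guarantee that [1] gives for the intact graph (Theorem 3.2). One labeling is correct for all queries. To our knowledge, even for $f=1$, no data structure of nearly linear size was known to answer such queries in polylogarithmic time on general graphs.

The proof replaces $f$ node deletions by $O(f^2\log^2 n)$ edge deletions in an auxiliary graph, however large the degrees of the deleted nodes are (Theorem 4.1). We delete a sparse random set of nodes in advance, in the hope that it contains the nodes that will fail. We then repair the damage with weak *backup edges*, arranged so that each failure breaks only a few of them. The edge deletions are handled by combining the resistive embedding, a complementary embedding of the edges, and random spanning trees.

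Our bound is exponential in $f$, and building the labels takes polynomial rather than nearly linear time. The results are theoretical, and we report no experiments.

## 2 Related Work

Resistance sketches begin with Spielman and Srivastava [2]. Later work improved their dependence on $\epsilon$ [6, 7]. Dynamic algorithms maintain approximate resistances under edge updates [8], in $n^{2/3+o(1)}$ amortized time per operation for constant $\epsilon$ [9]. Goranci et al. [10] recently obtained $n^{o(1)}$ time when edges are only inserted. In the edge-update model, deleting a node costs one update per incident edge. Fault-tolerant spectral sparsifiers [11] do withstand node deletions, but a query then requires solving a linear system on the whole sparsifier.

Labels that tolerate failures were introduced by Courcelle and Twigg [12]. For *connectivity*, labels of $\mathrm{poly}(f,\log n)$ bits are known under edge failures [13] and node failures [14, 15, 16]. Long [16] gave the first labels for shortest path distances under node failures, with constant-factor approximation. Connectivity is the question of whether a resistance is finite. For constant $f$, we thus strengthen the polylogarithmic labels of [14] from deciding finiteness to estimating the value, although our dependence on $f$ is worse.

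We use several earlier ideas. Duan and Pettie [17] handle node failures through a hierarchy of low-degree forests. Deleting random sets that cover the failures is the approach of Weimann and Yuster [18] and of Dinitz and Krauthgamer [19], and Lemma 4.3 follows the latter. Sampling a Schur complement as a collection of walks appears in [8]. Goranci et al. [10] control the leverage of a node in a Schur complement by combining Foster's theorem with the minimax theorem. Lemma 3.4 is their observation, and Lemma 4.4 adapts their argument to nested sets and to failures. Our edge embedding is a Euclidean counterpart of cycle space sampling [20, 13]. The main new ingredients are the auxiliary graph and the proof that a weak, partly broken backup preserves resistances up to $1+\epsilon$ (Lemma 4.5).

## 3 Affinity Measures and Node Deletions

Graphs are undirected, have positive weights $w_e$, and may be disconnected. Auxiliary graphs may have parallel edges. We write $G+N$ for the union of two graphs, and $\gamma N$ for $N$ with its weights multiplied by $\gamma$. For a node set $F$, the graph $G-F$ is obtained by removing all edges that meet $F$, so the nodes of $F$ remain as isolated nodes. For an edge set $D$ we write $G\setminus D$.

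### 3.1 Effective Resistance, Hitting and Commute Times

Let $B$ be the edge-node incidence matrix, $C$ the diagonal matrix of weights, and $L_G=B^TCB$ the Laplacian. The effective resistance satisfies Dirichlet's principle,

$$\frac{1}{\mathsf{Res}_G(s,t)}=\min\{\phi^TL_G\phi:\ \phi(s)=1,\ \phi(t)=0\},\tag{1}$$

and some minimizer takes values in $[0,1]$. In particular, $L_G\preceq L_{G'}$ implies $\mathsf{Res}_G\ge\mathsf{Res}_{G'}$. By Thomson's principle, $\mathsf{Res}_G(s,t)$ is also the least energy $\sum_e x_e^2/w_e$ of a unit flow $x$ from $s$ to $t$. The minimizer is the *electrical flow*. Resistance obeys the triangle inequality and is infinite between different components. See [21] for these facts.

The *resistive embedding* is $\mathbf r_v=C^{1/2}BL_G^\dagger\mathbf 1_v$. Within a component, $\|\mathbf r_s-\mathbf r_t\|^2=\mathsf{Res}_G(s,t)$.

Consider a connected graph with total edge weight $M$, weighted degrees $d_v$, and stationary distribution $\pi_v=d_v/2M$. Put $\mathbf p=\sum_v\pi_v\mathbf r_v$. The commute and hitting times of the random walk are [22, 1]

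$$K_{st}=2M\,\mathsf{Res}(s,t),\qquad H_{st}=2M\langle \mathbf r_t-\mathbf r_s,\ \mathbf r_t-\mathbf p\rangle.\tag{2}$$

### 3.2 Labels That Tolerate Deletions

A *query* is a triple $(s,t,F)$ with $|F|\le f$ and distinct $s,t\notin F$. The decoder receives the labels of $s$, $t$ and the nodes of $F$. It has no other access to the graph. Hidden constants may depend on the constant $c_0$ below.

**Theorem 3.1.** *Let $G$ be a simple graph on $n\ge2$ nodes with weights in $[n^{-c_0},n^{c_0}]$. Let $f\ge1$ and $0<\epsilon\le1/2$. There are node labels of $(\epsilon^{-1}\log n)^{O(f)}$ bits such that, for every query, the decoder returns $(1\pm\epsilon)\,\mathsf{Res}_{G-F}(s,t)$. It returns $\infty$ exactly when $s$ and $t$ are disconnected in $G-F$.*

*Decoding takes $(\epsilon^{-1}\log n)^{O(f)}$ time. A randomized algorithm finds such labels with high probability using $n^{O(1)}(\epsilon^{-1}\log n)^{O(f)}$ arithmetic operations.*

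**Theorem 3.2.** *Under the same assumptions and with the same bounds, there are labels with the following property. Whenever $s$ and $t$ lie in one component of $G-F$, the decoder returns $(1\pm\epsilon)K_{st}$ and $H_{st}\pm\epsilon H_{\max}$. Here $K_{st}$, $H_{st}$ and $H_{\max}$ refer to the random walk on that component.*

For constant $f$ and $\epsilon$, storing all labels gives a data structure of size $n\,\mathrm{polylog}\,n$ with polylogarithmic query time. Both theorems are proved in Section 5.

### 3.3 Schur Complements and Walks

Let $S\subseteq V$. An *$S$-walk* is a walk $\omega=(v_0,\dots,v_k)$ whose endpoints are distinct nodes of $S$ and whose other nodes lie outside $S$. We identify a walk with its reversal. Its weight is

$$w_G(\omega)=\prod_{i=1}^{k}w_{v_{i-1}v_i}\Big/\prod_{i=1}^{k-1}d_{v_i}.$$

The *Schur complement* $G/S$ is the graph on $S$ in which the weight of $ab$ is the total weight of the $S$-walks between $a$ and $b$. It is standard (see [8]) that

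$$\psi^TL_{G/S}\,\psi=\min\{\phi^TL_G\phi:\ \phi|_S=\psi\}.\tag{3}$$

Hence $G/S$ preserves resistances within $S$. Also $(G/T)/S=G/S$ for $S\subseteq T$, and $(G+N)/S=G/S+N$ for any graph $N$ on $S$.

Deleting nodes can only lower degrees. Therefore

$$w_{G-F}(\omega)\ge w_G(\omega)\quad\text{whenever $\omega$ avoids $F$.}\tag{4}$$

**Definition 3.3 (Leverage and load).** The *leverage* of an $S$-walk $\omega$ with endpoints $a,b$ is $w_G(\omega)\,\mathsf{Res}_G(a,b)$. We write $\mathrm{load}_G(v,S)$ for the total leverage of the $S$-walks that contain $v$.

By Foster's theorem, the total leverage of all $S$-walks is $\mathrm{tr}(L_{G/S}L_{G/S}^\dagger)=\operatorname{rank}L_{G/S}$. Every $S$-walk contains exactly two nodes of $S$, so

$$\sum_{v\in S}\mathrm{load}_G(v,S)=2\operatorname{rank}L_{G/S}.\tag{5}$$

**Lemma 3.4.** *For every node $v$, $\mathrm{load}_G(v,S)\le\mathrm{load}_G(v,S\cup\{v\})$.*

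The proof is in Appendix A.

### 3.4 Effective Resistance vs. Shortest Path Distance

Theorem 3.1 has no analogue for shortest path distances, even without deletions. In an unweighted bipartite graph, nodes on opposite sides are at distance $1$ or at least $3$. For $\epsilon<1/2$, approximate distances therefore reveal the whole graph, and in the worst case some label needs $\Omega(n)$ bits.

## 4 Reducing Node Deletions to Edge Deletions

A set is *$p$-random* if it contains each candidate element independently with probability $p$. This section proves the following theorem, which needs no bound on the weights.

**Theorem 4.1.** *Let $G$ be a weighted graph on a set $V$ of $n\ge2$ nodes, and let $f\ge1$ and $0<\epsilon\le1$. There are numbers*

$$q=O(f^2\log^2n),\qquad p=\Omega\big(\epsilon^2/(f^2\log^4n)\big),$$

*and a random triple consisting of a $p$-random set $X\subseteq V$, a graph $A$ on $V$, and edge sets $(E_v)_{v\in V}$ of $A$, with the following property. Fix a query $(s,t,F)$ and put $E_F=\bigcup_{v\in F}E_v$. Conditioned on $F\subseteq X$, with probability at least $0.96$ we have $|E_F|\le q$ and*

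$$(1+\epsilon)^{-1}\,\mathsf{Res}_{G-F}(s,t)\ \le\ \mathsf{Res}_{A\setminus E_F}(s,t)\ \le\ (1+\epsilon)\,\mathsf{Res}_{G-F}(s,t).$$

### 4.1 A Hierarchy with Small Loads

Let $J=\lceil\log_2n\rceil+1$. A *hierarchy* is a chain $V=S_0\supseteq S_1\supseteq\dots\supseteq S_J=\emptyset$. We want each node to have small load at its own level and at all higher levels, even after other nodes fail.

**Definition 4.2 (Robust load).** Let $\beta=1/(f+1)$, and let $Y$ be a $(1-\beta)$-random subset of $S\setminus\{v\}$. Define

$$\Lambda(v,S)=\mathbb E\ \mathrm{load}_{G-Y}(v,S\cup\{v\}).$$

This quantity does not involve $F$, yet it controls the load for every $F$.

**Lemma 4.3.** *Let $S'\subseteq S$, $v\notin S'$ and $|F|\le f$. Let $X=F\cup X'$, where $X'\subseteq V$ is $p$-random and $p\le1/2$. Then*

$$\mathbb E\ \mathrm{load}_{G-(X\cap S')}(v,S)\le e(f+1)\,\Lambda(v,S).$$

**Lemma 4.4.** *There is a distribution over hierarchies such that, for every node $v$,*

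$$\mathbb E\sum_{j=0}^{J-1}\mathbf 1[v\notin S_{j+1}]\,\Lambda(v,S_j)\le 9J.$$

Both proofs are in Appendix A.

### 4.2 Random Deletions with a Weak Backup

Deleting even a sparse random set of nodes destroys a long path. The next lemma shows that a weak backup graph prevents this. The backup may fail on a subspace of small dimension, which will let us remove its broken edges.

**Lemma 4.5.** *Let $\Gamma$ be a graph on $V$, and let $N$ and $N'$ be graphs on $S\subseteq V$. Suppose that $\psi^TL_{\Gamma/S}\psi\le2\,\psi^TL_N\psi$ on a subspace of $\mathbb R^S$ of codimension at most $q$. Let $Y\subseteq S$ be random, with $\Pr[v\in Y]\le p$ for every $v$. Then for all distinct $s,t\in V$, all $0<\gamma\le1$ and all $\eta>0$,*

$$\mathsf{Res}_{(\Gamma-Y)+N'+\gamma N}(s,t)\le(1+\eta)\,\mathsf{Res}_{\Gamma+N'}(s,t)$$

*except with probability at most $12p\,(q+2+1/\eta)/\gamma$.*

*Proof.* We may assume that the right side is finite. Let $T=S\cup\{s,t\}$, and define matrices on $\mathbb R^T$ by

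$$Q=L_{\Gamma/T},\qquad\Theta=Q+L_{N'}+\gamma L_N .$$

If $Q\psi$ vanishes on $T\setminus S$, then $\psi$ minimizes $\psi^TQ\psi$ given its values on $S$. By (3), this minimum is the energy of $\psi|_S$ in $\Gamma/S$. So $\psi^TQ\psi\le2\psi^TL_N\psi$ on a subspace of $\mathbb R^T$ of codimension at most $q+2$. On that subspace,

$$\psi^TQ\psi\le(1+\gamma/2)^{-1}\psi^T\Theta\psi\le(1-\gamma/3)\,\psi^T\Theta\psi .$$

Put $\widetilde Q=\Theta^{\dagger/2}Q\,\Theta^{\dagger/2}\preceq I$. By the Courant–Fischer theorem, at most $q+2$ eigenvalues of $\widetilde Q$ exceed $1-\gamma/3$. Let $P$ be the orthogonal projection onto their eigenvectors, and let $P^\perp=I-P$.

Let $\Delta$ be the Laplacian of the edges of $\Gamma/T$ that meet $Y$, and put $\widetilde\Delta=\Theta^{\dagger/2}\Delta\,\Theta^{\dagger/2}$. Each edge meets $Y$ with probability at most $2p$. Thus $0\preceq\widetilde\Delta\preceq\widetilde Q$ and $\mathbb E\widetilde\Delta\preceq2pI$.

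The vector $b=\mathbf 1_s-\mathbf 1_t$ lies in the range of $\Theta$. Let $y=\Theta^{\dagger/2}b$. By Markov's inequality, the two bounds

$$\mathrm{tr}(P\widetilde\Delta P)\le\gamma/6,\qquad y^T\widetilde\Delta y\le(\eta\gamma/6)\,\|y\|^2$$

hold except with the probability stated in the lemma. Assume that they hold.

Writing $\widetilde\Delta=\widetilde\Delta^{1/2}(P+P^\perp)\widetilde\Delta^{1/2}$, we get

$$\|\widetilde\Delta\|\le\|P\widetilde\Delta P\|+\|P^\perp\widetilde\Delta P^\perp\|\le\gamma/6+(1-\gamma/3)=1-\gamma/6 .$$

Hence $\Theta-\Delta$ has the same kernel as $\Theta$, and $(I-\widetilde\Delta)^{-1}\preceq I+(6/\gamma)\widetilde\Delta$. It follows that

$$b^T(\Theta-\Delta)^\dagger b=y^T(I-\widetilde\Delta)^{-1}y\le(1+\eta)\|y\|^2 .$$

On the right, $\|y\|^2=\mathsf{Res}_{\Gamma+N'+\gamma N}(s,t)\le\mathsf{Res}_{\Gamma+N'}(s,t)$.

For the left side, note that a $T$-walk whose endpoints are outside $Y$ avoids $Y$ entirely. So (4) gives $L_{(\Gamma-Y)/T}\succeq Q-\Delta$. The Schur complement of $(\Gamma-Y)+N'+\gamma N$ on $T$ therefore has Laplacian at least $\Theta-\Delta$. Its resistance between $s$ and $t$ is at most $b^T(\Theta-\Delta)^\dagger b$. ∎

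### 4.3 The Auxiliary Graph

Set

$$\kappa=\lceil8\ln(100nJ)\rceil,\qquad q=2500\,\kappa Jf(f+1),$$

$$\gamma=\frac{\epsilon}{100J},\qquad\eta=\frac{\epsilon}{2J},\qquad p=\frac{\gamma}{1200J(q+2+1/\eta)} .$$

The construction has three steps.

1. Draw a hierarchy as in Lemma 4.4, and independently draw a $p$-random set $X$. Let $G_j=G-(X\cap S_j)$. Thus $G_J=G$ and $G_0=G-X$.
2. For $0\le j<J$, let $\rho_j=\operatorname{rank}L_{G_{j+1}/S_j}$. Independently draw $\kappa\rho_j$ many $S_j$-walks of $G_{j+1}$, each with probability proportional to its leverage. A drawn walk with endpoints $a,b$ creates a *backup edge* $ab$ of weight $1/(\kappa\,\mathsf{Res}_{G_{j+1}}(a,b))$. Let $N_j$ be the graph of these edges.
3. Let $A=(G-X)+\gamma\sum_jN_j$. Let $E_v$ be the set of backup edges whose walks contain $v$.

In step 2, the expected number of copies of a walk is $\kappa$ times its leverage. The expected weight that it contributes to $N_j$ is its own weight in $G_{j+1}$.

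*Proof of Theorem 4.1.* Conditioned on $F\subseteq X$, we can write $X=F\cup X'$ with $X'$ a $p$-random set. Let $N_j^F=N_j\setminus E_F$. We bound four failure probabilities by $1/100$ each.

*(a) Few backup edges break.* A node of $F\cap S_{j+1}$ is isolated in $G_{j+1}$, so it has no load at level $j$. For the other nodes of $F$, apply Lemma 4.3 with $S=S_j$ and $S'=S_{j+1}$, and then Lemma 4.4. This gives

$$\mathbb E|E_F|\le\kappa\sum_{v\in F}\sum_j\mathbb E\ \mathrm{load}_{G_{j+1}}(v,S_j)\le\kappa f\cdot e(f+1)\cdot9J\le q/100 .$$

So $|E_F|\le q$ except with probability $1/100$.

*(b) The intact backups are strong enough.* We use the matrix Chernoff bound [23]. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $1/\kappa$ and that their expectations sum to $I$. Then their sum is at least $I/2$ except with probability $de^{-\kappa/8}$.

After normalization by $L_{G_{j+1}/S_j}$ on its range, the Laplacians of the edges of $N_j$ satisfy these assumptions. Except with probability $nJe^{-\kappa/8}\le1/100$, we obtain

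$$L_{G_{j+1}/S_j}\preceq2L_{N_j}\quad\text{for all }j.\tag{6}$$

*(c) The resistance is not too small.* Let $\phi$ be a minimizer in (1) for $G-F$, and let $\mathcal C=1/\mathsf{Res}_{G-F}(s,t)$ be its energy. Given the hierarchy and $X$,

$$\mathbb E\,\phi^TL_{N_j^F}\phi=\sum_{\omega}w_{G_{j+1}}(\omega)\,\big(\phi(a_\omega)-\phi(b_\omega)\big)^2\le\phi^TL_{G_{j+1}-F}\,\phi\le\mathcal C .$$

The sum runs over the $S_j$-walks of $G_{j+1}$ that avoid $F$, with endpoints $a_\omega,b_\omega$. The first inequality uses (4) and then (3).

The surviving backup edges of $A$ thus have expected energy at most $\gamma J\mathcal C=\epsilon\,\mathcal C/100$. The graph $G-X$ is a subgraph of $G-F$, so it contributes at most $\mathcal C$. Except with probability $1/100$, the energy of $\phi$ in $A\setminus E_F$ is at most $(1+\epsilon)\mathcal C$. If $\mathcal C=0$, this holds almost surely. By (1), the lower bound in the theorem follows.

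*(d) The resistance is not too large.* We delete the nodes of $X$ one level at a time, starting at the top. Define

$$A_j=(G_j-F)+\gamma\sum_{i\ge j}N_i^F,$$

so that $A_J=G-F$ and $A_0=A\setminus E_F$.

Fix $j$. Condition on the hierarchy, on $X'\cap S_{j+1}$, and on the walks drawn at all levels $i\ge j$. Those walks depend on $X$ only through $X\cap S_{j+1}$. So $Y=X'\cap(S_j\setminus S_{j+1})$ still contains each node with probability at most $p$. Put

$$\Gamma=G_{j+1}-F,\qquad S=S_j,\qquad N=N_j^F,\qquad N'=\gamma\sum_{i>j}N_i^F .$$

Then $\Gamma+N'=A_{j+1}$ and $(\Gamma-Y)+N'+\gamma N=A_j$.

Suppose that (6) holds at level $j$ and that at most $q$ edges of $N_j$ lie in $E_F$. Both events are determined by the conditioning. By (3) and (6),

$$L_{\Gamma/S}\preceq L_{G_{j+1}/S}\preceq2L_{N_j}.$$

The quadratic forms of $N_j$ and $N$ agree on vectors that take equal values at the two ends of each broken edge. These vectors form a subspace of codimension at most $q$. Lemma 4.5 now gives $\mathsf{Res}_{A_j}(s,t)\le(1+\eta)\mathsf{Res}_{A_{j+1}}(s,t)$ except with probability $1/(100J)$.

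Hence, outside the failure events of (a) and (b) and a further event of probability $1/100$, this inequality holds at every level. Since $(1+\eta)^J\le e^{\epsilon/2}\le1+\epsilon$, the upper bound in the theorem follows. ∎

## 5 Computing Affinity Measures from Labels

### 5.1 Edge Deletions

Deleting a few edges is a low-rank update. However, the update formula is ill-conditioned when those edges nearly form a cut, so the sketch of [2] cannot simply be substituted into it. We estimate its matrix to relative error, estimate its vector to additive error, and regularize.

Let $B$ and $C$ now refer to a graph $A$. The vectors $\mathbf r_v$ lie in the range of $C^{1/2}B$. We embed the edges in the orthogonal complement of that range.

**Definition 5.1 (Cycle embedding).** For an edge $e$ of $A$, let $\mathbf z_e=\sqrt{w_e}\,\big(I-C^{1/2}BL_A^\dagger B^TC^{1/2}\big)\mathbf 1_e$.

**Lemma 5.2.** *Let $s\ne t$ be connected in $A$, and let $D$ be a set of at most $q$ edges. Let $x\in\mathbb R^D$ be the restriction to $D$ of the unit electrical flow from $s$ to $t$ in $A$. Let $\Sigma$ be the Gram matrix of $(\mathbf z_e)_{e\in D}$. For $\tau>0$, define*

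$$R(\tau)=\mathsf{Res}_A(s,t)+x^T(\Sigma+\tau I)^{-1}x .$$

*Then, with $R^*=\mathsf{Res}_{A\setminus D}(s,t)$, we have $1/R^*\le1/R(\tau)\le1/R^*+q\tau$.*

The proof is in Appendix A.

**Theorem 5.3.** *Let $A$ have $n$ nodes and weights in $[1/U,U]$, and let $\epsilon\le1/100$. Suppose that $U$, $q$, $1/\epsilon$ and the number of edges are $n^{O(1)}$. Then the nodes and edges of $A$ have labels of $O(q^2\epsilon^{-3}\log^2n)$ bits with the following property. From the labels of any $s\neq t$ and any set $D$ of at most $q$ edges, one can compute $(1\pm12\epsilon)\,\mathsf{Res}_{A\setminus D}(s,t)$, or report that it is infinite, in time $\mathrm{poly}(q,1/\epsilon,\log n)$.*

*Proof.* Every label contains an identifier, and every node label names the component of that node. So we may assume that $s$ and $t$ are connected in $A$.

Finite resistances in subgraphs of $A$ lie between $n^{-O(1)}$ and $nU$. Put $\bar R=\min\{R^*,4nU\}$ and $\delta=\epsilon^{3/2}/\sqrt{2q}$. Fix a grid of $O(\log n)$ consecutive powers of two which, for every possible $\bar R$, contains some

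$$\tau^*\in\big[\epsilon/(2q\bar R),\ \epsilon/(q\bar R)\big].$$

*Estimating $\mathsf{Res}_A$ and $\Sigma$.* A normalized Gaussian matrix with $O(\epsilon^{-2}(q+\log(1/\xi)))$ rows preserves all squared norms in a fixed $q$-dimensional subspace up to $1\pm\epsilon/2$, except with probability $\xi$ [24]. With $O(q\epsilon^{-2}\log n)$ rows, this holds with high probability for all vectors $\mathbf r_s-\mathbf r_t$ and for the spans of all sets of at most $q$ vectors $\mathbf z_e$.

Store the images of $\mathbf r_v$ and $\mathbf z_e$, with entries rounded to a sufficiently small inverse polynomial in $n$. This takes $O(\log n)$ bits per entry. The decoder obtains $\widehat R_A=(1\pm\epsilon)\mathsf{Res}_A(s,t)$. It also obtains a Gram matrix $\widehat\Sigma$ such that, for all $\tau$ in the grid,

$$(1-\epsilon)(\Sigma+\tau I)\preceq\widehat\Sigma+\tau I\preceq(1+\epsilon)(\Sigma+\tau I).$$

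*Estimating $x$.* Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's theorem [21, Chapter 4], the electrical flow is the expectation of the unit flow along the tree path from $s$ to $t$.

Draw $O(q^2\epsilon^{-3}\log n)$ such trees in each component and root them. For each tree, a node stores its preorder number. An edge stores whether it belongs to the tree and, if so, its orientation and the preorder interval of the subtree below it. These data determine the flow of the tree path on each edge of $D$, a number in $\{-1,0,1\}$. By Hoeffding's inequality, with high probability the averages are within $\delta/\sqrt q$ of the true values for all $s$, $t$ and $e$. So the decoder obtains $\widehat x$ with $\|\widehat x-x\|\le\delta$.

*Decoding.* Let $\widehat R(\tau)=\widehat R_A+\widehat x^T(\widehat\Sigma+\tau I)^{-1}\widehat x$. Since $\Sigma+\tau I\succeq\tau I$, replacing $x$ by $\widehat x$ changes $\sqrt{R(\tau)}$ by at most $\delta/\sqrt\tau$. Replacing the other two quantities changes the result by a factor $1\pm\epsilon$. Therefore

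$$\Big|\sqrt{\widehat R(\tau)}-\sqrt{R(\tau)}\Big|\le\epsilon\sqrt{R(\tau)}+2\delta/\sqrt\tau .$$

The decoder computes $\alpha=\max_\tau\big(\sqrt{\widehat R(\tau)}-2\delta/\sqrt\tau\big)$ over the grid.

Lemma 5.2 gives $R(\tau)\le R^*$, so $\alpha\le(1+\epsilon)\sqrt{R^*}$. It also gives $R(\tau^*)\ge\bar R/(1+\epsilon)$. Since $\delta/\sqrt{\tau^*}\le\epsilon\sqrt{\bar R}$, we get $\alpha\ge(1-6\epsilon)\sqrt{\bar R}$.

Thus $\alpha^2>2nU$ exactly when $R^*=\infty$. Otherwise $\alpha^2=(1\pm12\epsilon)R^*$. ∎

### 5.2 Effective Resistances

*Proof of Theorem 3.1.* If $f>\log_2n$ or $\epsilon<1/n$, the claimed length allows every label to store the whole graph with rounded weights. Assume otherwise. It suffices to achieve error $O(\epsilon)$ for small $\epsilon$ and then rescale $\epsilon$.

Draw $\Theta(p^{-f}f\log n)$ independent triples from Theorem 4.1. Call a triple *relevant* to a query if $F\subseteq X$. Call it *good* if, in addition, the conclusion of that theorem holds.

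Each triple is relevant with probability at least $p^f$, and a relevant triple is good with probability at least $0.96$. There are $O(n^{f+2})$ queries. By Chernoff's bound and a union bound, with high probability every query has relevant triples, and more than half of them are good.

Each graph $A$ has polynomially many edges. Its weights are polynomially bounded, because finite resistances in subgraphs of $G$ lie in $[n^{-1-c_0},n^{1+c_0}]$. Label each $A$ by Theorem 5.3. For each triple, a node $v$ stores:

- whether $v\in X$;
- its own label in $A$;
- the labels of the edges of $E_v$ if $|E_v|\le q$, and an overflow flag otherwise.

The decoder identifies the relevant triples. In each, it estimates $\mathsf{Res}_{A\setminus E_F}(s,t)$, using the value $0$ if a node of $F$ overflows or $|E_F|>q$. It returns the median. Every good triple yields $(1\pm O(\epsilon))\mathsf{Res}_{G-F}(s,t)$, so the median does too.

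The label length is

$$O\big(p^{-f}f\log n\cdot q^3\epsilon^{-3}\log^2n\big)\ \le\ \big(O(f\epsilon^{-1}\log^2n)\big)^{2f}\,f^7\epsilon^{-3}\log^9n .$$

This is $(\epsilon^{-1}\log n)^{O(f)}$ because $f\le\log_2n$. The decoding time has the same form. The construction time is bounded in Appendix B. ∎

### 5.3 Commute and Hitting Times

These measures also depend on the degrees in the surviving component, which the decoder does not see. We recover the needed information from resistances to an extra node.

*Proof of Theorem 3.2.* As before, assume $f\le\log_2n$ and $\epsilon\ge1/n$, and aim for error $O(\epsilon)$. Let $\delta=\epsilon^2$. The symbols $L,d,M,\pi,\mathbf r,\mathbf p$ and $H_{\max}$ refer to the component of $G-F$ containing $s$ and $t$. Note that $1\le H_{\max}\le n^{3+2c_0}$. Let $\lambda$ range over the powers of two in $[\delta n^{-3-2c_0}/2,\,1]$, and define

$$g_\lambda(v)=\mathbf 1_v^T\big(L+\lambda\operatorname{diag}(d)\big)^{-1}\mathbf 1_v .$$

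*Step 1: estimating $g_\lambda(v)$ for $v\in\{s,t\}$.* Add a node $o$. For $Z\subseteq V$, form $G^Z$ from $G$ by adding, for each edge $ab$ of $G-Z$, the edges $ao$ and $bo$ with weight $\lambda w_{ab}$. Then $g_\lambda(v)=\mathsf{Res}_{G^F-F}(v,o)$. If $Z\supseteq F$, then $G^Z-F$ is a subgraph of $G^F-F$, so its resistance is at least $g_\lambda(v)$.

Let $Z$ be $(\delta/20)$-random, and condition on $Z\supseteq F$. Each edge of $G^F-F$ at $o$ is missing from $G^Z-F$ with probability at most $\delta/10$.

The electrical flow from $v$ to $o$ in $G^F-F$ is acyclic. It is therefore a convex combination of paths that follow its direction, each using one edge at $o$. With probability at least $0.9$, the paths that use missing edges have total mass at most $\delta$. Discarding them and rescaling gives

$$g_\lambda(v)\le\mathsf{Res}_{G^Z-F}(v,o)\le(1-\delta)^{-2}g_\lambda(v).$$

For each $\lambda$, draw $O((20/\delta)^ff\log n)$ sets $Z$. With high probability, every pair $(v,F)$ has a set $Z\supseteq F$ satisfying this bound. Label each $G^Z$ by Theorem 3.1 with accuracy $\delta$, after merging parallel edges. Each node also stores the label of $o$ and whether it belongs to $Z$. The smallest estimate over the sets $Z\supseteq F$ is $(1\pm O(\delta))g_\lambda(v)$.

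*Step 2: recovering the affinities.* Put $h(v)=2M\|\mathbf r_v-\mathbf p\|^2$. By (2),

$$h(v)=\sum_u\pi_uH_{uv}\le H_{\max},\qquad H_{st}=\tfrac12\big(K_{st}+h(t)-h(s)\big).\tag{7}$$

Take an eigenbasis $L\psi_i=\nu_i\operatorname{diag}(d)\psi_i$ that is orthonormal with respect to $\operatorname{diag}(d)$, with $\psi_1$ constant. Then

$$2M\,g_\lambda(v)=\frac1\lambda+h_\lambda(v),\qquad\text{where}\quad h_\lambda(v)=2M\sum_{i\ge2}\frac{\psi_i(v)^2}{\nu_i+\lambda}.$$

Since $h(v)=2M(\mathbf 1_v-\pi)^TL^\dagger(\mathbf 1_v-\pi)$, we have $h_0=h$. It follows that $\sum_{i\ge2}1/\nu_i=\sum_v\pi_vh(v)\le H_{\max}$. So $\nu_i\ge1/H_{\max}$ for $i\ge2$, and

$$(1-\lambda H_{\max})\,h(v)\le h_\lambda(v)\le h(v).$$

At the smallest $\lambda$ we have $2M\lambda g_\lambda(s)\in[1,1+\delta]$. This determines $M$ up to a factor $1\pm O(\delta)$. Together with Theorem 3.1, it gives $K_{st}$.

For every $\lambda$, multiply the estimates of $2M$ and $g_\lambda(v)$ and scale the product down slightly. This gives a number $a_\lambda$ between $(1-O(\delta))\,2Mg_\lambda(v)$ and $2Mg_\lambda(v)$. Let $\widehat h(v)=\max_\lambda(a_\lambda-1/\lambda)$. Then $\widehat h(v)\le h(v)$. Taking $\lambda\in[\epsilon/(2H_{\max}),\,\epsilon/H_{\max}]$ gives

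$$\widehat h(v)\ge(1-\epsilon)h(v)-O(\delta)\,H_{\max}/\epsilon\ge h(v)-O(\epsilon)H_{\max}.$$

Substituting these estimates into (7) gives $H_{st}$ with error $O(\epsilon)H_{\max}$. The number of labelings used is $(\epsilon^{-1}\log n)^{O(f)}$, so the size and time bounds are preserved. ∎

## 6 Conclusions

In graphs with polynomially bounded weights, polylogarithmic node labels approximate the affinity measures after any constant number of node deletions, to any constant accuracy. High degrees are not an obstacle, because a node deletion can be simulated by a few edge deletions in a random auxiliary graph.

Two questions remain open. The first is whether the label length can be polynomial in $f$, as it is for connectivity. In Theorem 3.1, the only exponential factor comes from waiting for the event $F\subseteq X$. The second is whether the labels can be built in nearly linear time. That, together with smaller exponents, would be needed before they could serve as features in models that drop nodes.

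## A Omitted Proofs

**Proof of Lemma 3.4.** Assume $v\notin S$. Let $c_{ab}$ be the weights of $G/(S\cup\{v\})$, and let $c_v=\sum_{a\in S}c_{va}$. If $c_v=0$, both loads are zero. Otherwise, eliminating $v$ shows that $ab$ has weight $c_{ab}+c_{va}c_{vb}/c_v$ in $G/S$. The first term is the weight of the walks that avoid $v$, so the second is the weight of those that contain it. Summing over pairs of neighbors of $v$ and using the triangle inequality,

$$\mathrm{load}_G(v,S)\le\sum_{\{a,b\}}\frac{c_{va}c_{vb}}{c_v}\big(\mathsf{Res}_G(a,v)+\mathsf{Res}_G(v,b)\big)\le\sum_ac_{va}\mathsf{Res}_G(v,a).$$

The last sum is $\mathrm{load}_G(v,S\cup\{v\})$. ∎

**Proof of Lemma 4.3.** For $a\in S\setminus\{v\}$ and $Z\subseteq S\setminus\{v\}$, let $\ell_a(Z)$ be the total leverage in $G-(Z\setminus\{a\})$ of the $(S\cup\{v\})$-walks between $v$ and $a$. These walks contain no other node of $S$, so the set of such walks does not depend on $Z$. Their weights are nondecreasing in $Z$ by (4), and so is the resistance between $v$ and $a$. Hence $\ell_a$ is nondecreasing. Moreover,

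$$\mathrm{load}_{G-Z}(v,S\cup\{v\})=\sum_a\mathbf 1[a\notin Z]\,\ell_a(Z).$$

Let $Y$ be as in Definition 4.2. The value $\ell_a(Y)$ does not depend on whether $a\in Y$, so $\Lambda(v,S)=\beta\sum_a\mathbb E\,\ell_a(Y)$.

With probability at least $(1-\beta)^f\ge1/e$, the set $Y$ contains $F\cap S'$. Conditioned on this event, $Y$ stochastically dominates $X\cap S'$, because $p\le1/2\le1-\beta$. Therefore

$$\Lambda(v,S)\ge\frac\beta e\sum_a\mathbb E\,\ell_a(X\cap S')\ge\frac\beta e\ \mathbb E\ \mathrm{load}_{G-(X\cap S')}(v,S\cup\{v\}).$$

Lemma 3.4 completes the proof. ∎

**Proof of Lemma 4.4.** First fix any set $S$, and let $Y\subseteq S$ be $(1-\beta)$-random. The nodes of $Y$ are isolated in $G-Y$, so (5) gives

$$\beta\sum_{v\in S}\Lambda(v,S)=\mathbb E\sum_{v\in S\setminus Y}\mathrm{load}_{G-Y}(v,S)\le2\,\mathbb E|S\setminus Y|=2\beta|S|.\tag{8}$$

For a hierarchy $\mathcal S$, write $\Phi(v,\mathcal S)=\sum_j\mathbf 1[v\notin S_{j+1}]\Lambda(v,S_j)$. There are finitely many hierarchies. By the minimax theorem, it suffices to find, for each probability vector $\sigma$ on $V$, a random hierarchy with

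$$\mathbb E\sum_v\sigma_v\,\Phi(v,\mathcal S)\le8J.\tag{9}$$

Take independent uniform variables $u_v\in[0,1]$. For $0\le j<J$, put

$$\theta_j(v)=\min\{1,\ 2^{-j}(n\sigma_v+1)\},\qquad S_j=\{v:\ u_v\le\theta_j(v)\}.$$

Together with $S_J=\emptyset$, these sets form a hierarchy.

The value $\Lambda(v,S_j)$ depends only on $S_j\setminus\{v\}$, so it is independent of the event $v\in S_j$. Taking expectations in (8) gives

$$\sum_v\theta_j(v)\,\mathbb E\Lambda(v,S_j)\le2\sum_v\theta_j(v)\le2^{2-j}n .$$

Suppose that $v\notin S_{j+1}$ has positive probability. Then $2^{-j}n\sigma_v\le2$. For $j<J-1$ this holds because $\theta_{j+1}(v)<1$, and for $j=J-1$ it holds because $2^j\ge n$. Consequently $\sigma_v\le2^{j+1}\theta_j(v)/n$.

So level $j$ contributes at most $(2^{j+1}/n)\cdot2^{2-j}n=8$ to the left side of (9). ∎

**Proof of Lemma 5.2.** Let $A_\tau$ be $A$ with the resistance of each edge of $D$ increased by $1/\tau$.

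Every unit flow from $s$ to $t$ is the electrical flow of $A$ plus $C^{1/2}y$, for some $y\in\ker(B^TC^{1/2})$. Its energy in $A$ is $\mathsf{Res}_A(s,t)+\|y\|^2$, because $\mathbf r_s-\mathbf r_t$ is orthogonal to that kernel. Its value on an edge $e\in D$ is $x_e+\langle\mathbf z_e,y\rangle$.

Let $Z$ be the matrix with rows $\mathbf z_e$ for $e\in D$. By Thomson's principle,

$$\mathsf{Res}_{A_\tau}(s,t)=\mathsf{Res}_A(s,t)+\min_y\big\{\|y\|^2+\tau^{-1}\|x+Zy\|^2\big\}.$$

The unconstrained minimizer is $y=-Z^T(\Sigma+\tau I)^{-1}x$. It lies in the kernel because every $\mathbf z_e$ does. The minimum is $x^T(\Sigma+\tau I)^{-1}x$, so $R(\tau)=\mathsf{Res}_{A_\tau}(s,t)$.

The graph $A_\tau$ consists of $A\setminus D$ and at most $q$ further edges, each of weight at most $\tau$. Adding edges cannot raise a resistance, which gives the first inequality. For the second, evaluate in $A_\tau$ a $[0,1]$-valued minimizer of (1) for $A\setminus D$. Its energy rises by at most $q\tau$. ∎

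## B Constructing the Labels

We count arithmetic operations on reals and random draws at unit cost. It suffices to show that each step below takes $n^{O(1)}$ operations.

*The hierarchies.* The payoff $\Phi(v,\mathcal S)$ from the proof of Lemma 4.4 lies in $[0,nJ]$. We get an unbiased estimate in the same range by drawing one set $Y$ per level and computing the loads by Gaussian elimination.

Run the multiplicative weights algorithm [25] over the nodes for $k$ rounds. In each round, draw a hierarchy satisfying (9) for the current weights $\sigma$, and use the estimated payoffs as gains. The average regret is $O(nJ\sqrt{\log n/k})$.

By Azuma's inequality, with high probability two further bounds hold, each with an error of the same order. The algorithm's average gain is at most $8J$, and each node's average estimated payoff equals its average true payoff. For a sufficiently large $k=O(n^2\log n)$, the three errors sum to at most $J$. The uniform distribution on the $k$ drawn hierarchies then satisfies Lemma 4.4.

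*The backup edges.* Compute $G_{j+1}/S_j$ and its resistances, and draw the endpoints $a,b$ with probability proportional to the leverage of $ab$. Given the endpoints, the walk is a random walk from $a$, conditioned on its next visit to $S_j$ being at $b$. This conditioned walk is a Markov chain, and one linear system gives its transition probabilities.

We need only the set of nodes that the walk visits. Given the current node and the nodes visited so far, the law of the next new node is a hitting distribution, which another linear system provides. At most $n$ such steps are needed.

*The edge labels.* The embeddings are computed from $L_A^\dagger$. A weighted random spanning tree is drawn one edge at a time. Each edge $e$ is contracted with probability $w_e\mathsf{Res}(e)$, computed in the current graph, and is deleted otherwise [21].

Each of the $(\epsilon^{-1}\log n)^{O(f)}$ triples and its labels can thus be produced with $n^{O(1)}$ operations. This completes the proof of Theorem 3.1. ∎
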